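# Competitive Adaptive Aggregation for Discounted Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of finding a state-space aggregation that certifies the values of a discounted Markov decision process (MDP) to a prescribed precision. Adaptive schemes bound the error of the aggregation they reach, but do not promise a small aggregation whenever one exists. We give two such guarantees. Let $H=1/(1-\gamma)$ be the effective horizon.

First, suppose that the MDP is described by a circuit, and that some aggregation with a description of size $N$ certifies precision $\varepsilon$. Then a randomised algorithm with an NP oracle finds an aggregation that certifies precision $\varepsilon+\delta$, in time polynomial in $N$, the model description, $H$ and $1/\delta$. Such an oracle is already needed to check a given certificate. Unless the polynomial hierarchy collapses, neither $H$ nor $1/\delta$ can be replaced by its logarithm, and the result does not extend to two-player games.

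Second, consider the evaluation of a fixed policy, with clusters taken from a given binary hierarchy. For every $c>1$, a deterministic scheme that inspects only abstract models reaches precision $c\varepsilon$ with at most $2Hc/(c-1)$ times the number of clusters needed for precision $\varepsilon$. For $\gamma\ge1/2$, this ratio is optimal among deterministic schemes of this kind, up to a factor $8/\gamma$.

## 1 Introduction

Aggregation is a standard response to the size of MDP models: states are merged into clusters, and dynamic programming is run over the clusters. Abate, Češka and Kwiatkowska [1] made this approach quantitative within policy iteration. Their scheme evaluates each policy on an aggregated model, computes an explicit error bound, and re-aggregates when the bound exceeds a tolerance. Its benefit depends on the size of the final aggregation, which is assessed only experimentally.

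This leaves a basic question. If a model has a small aggregation that certifies the required precision, can an adaptive scheme find a comparably small one? We distinguish two families of schemes.

*Template-based schemes* work on a symbolic model. They propose a certificate from some class, such as decision trees over predicates, and use counterexamples from a solver to propose another. Each counterexample may rule out a single candidate, so the number of rounds can be exponential in the size of the certificate.

*Refinement schemes* split clusters according to an error indicator. A cluster can have a large error that is inherited entirely from its successors. Splitting every such cluster can exceed the necessary size exponentially (Remark 4).

In this work we study finite MDPs with discounted additive rewards, and obtain a guarantee for each family.

**Key Contributions.**

- We show that, for symbolic MDPs, finding a certified aggregation is no harder than checking one, up to randomisation, an additive slack $\delta$, and factors polynomial in the descriptions, $H$ and $1/\delta$ (Theorem 1). The benchmark is the best aggregation describable by any circuit of a given size. The result covers optimal control and does not multiply the precision by the horizon.
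- We give a deterministic refinement scheme for policy evaluation over a given hierarchy. Its competitive ratio is $2Hc/(c-1)$ at slack $c>1$, whatever the number of states (Theorem 2).
- We show that the polynomial dependence on $H$ and $1/\delta$ in Theorem 1, and its restriction to one player, are necessary unless the polynomial hierarchy collapses (Theorem 3).
- We match the ratio of Theorem 2, for $\gamma\ge 1/2$ and up to a constant, for deterministic schemes that see only abstract models. For bounded slack, a ratio of order $H$ also remains necessary with randomisation, and, unless P = NP, for polynomial-time algorithms given the whole model (Theorem 4).

**Related Work.** Adaptive aggregation goes back to [5]. Our error bounds are those of interval and game-based abstractions [15,19]. Refinement procedures for such abstractions come with soundness and convergence results [16,18,19]. To our knowledge, none has been compared with the smallest certifying partition. Guarantees of that kind are known for adaptive finite elements [10]. The approximation results of [12] concern explicit models and approximate equivalence of the dynamics.

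Our marking rule resembles the influence heuristic of [22], which has no size guarantee. Its accounting follows the pricing method for vertex cover [2].

Solving symbolic MDPs is PSPACE-hard even for polynomial horizons [21]. Approximate linear programming treats a given linear space of value functions [9,17], and counterexample-guided synthesis treats given templates [3]. For Boolean safety properties, finding an invariant in a template is $\Sigma_2^p$-complete [20], and short invariants can require exponentially many inductiveness queries [13]. Theorem 1 shows that a discount with polynomial horizon, together with a small slack, avoids the analogous barrier.

The proof of Theorem 1 uses known tools: iterative reweighting [8], simulation with fixed random seeds [23], and switching between policies [7]. NP oracles have been used in a similar way to learn circuits [6] and to find mixed strategies in succinct games [14]. The new step is to turn a mixture of invalid aggregations into one valid aggregation, which requires different operations for the upper and lower bounds.

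## 2 Notations and Problem Setup

**Model Syntax.** An MDP has a finite state space $S$, a finite action space $A$, transition probabilities $P_a(s,s')$, rewards $g(s,a)\in[0,1]$, and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. A policy is a map $\mu:S\to A$.

**Dynamic Programming.** For $f:S\to\mathbb R$, let
$$(T_\mu f)(s)=g(s,\mu(s))+\gamma\sum_{s'}P_{\mu(s)}(s,s')f(s'),\qquad Tf=\max_\mu T_\mu f .$$
Both operators are monotone contractions, and both map $f+t$ to the image of $f$ plus $\gamma t$, for every constant $t$. Their fixed points $J_\mu$ and $J^*$ take values in $[0,H]$. The operator $T$ is convex, being a maximum of affine maps. A policy is *greedy* for $f$ if $T_\mu f=Tf$; ties are broken in a fixed order.

**Certified Aggregations.** An aggregation $\Pi$ is a partition of $S$ into clusters.

**Definition 1.** *A certificate on $\Pi$ is a pair of functions $(U,L)$, constant on each cluster, with $TU\le U$ and $L\le TL$. Its precision on a set $I\subseteq S$ of initial states is $\max_{s\in I}(U(s)-L(s))$.*

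Let $U_\Pi$ and $L_\Pi$ be the cluster-wise constant solutions of
$$U_\Pi(C)=\max_{s\in C}(TU_\Pi)(s),\qquad L_\Pi(C)=\min_{s\in C}(TL_\Pi)(s),\qquad C\in\Pi. \tag{1}$$
The right-hand sides define monotone contractions, so these solutions are unique and lie in $[0,H]$. The *gap* of $\Pi$ on $I$ is the precision of $(U_\Pi,L_\Pi)$.

**Lemma 1.** *Let $\eta\ge0$.*

*(i) If $TU\le U+\eta$, then $T(U+H\eta)\le U+H\eta$ and $J^*\le U+H\eta$.*

*(ii) If $L\le TL+\eta$, then $L-H\eta\le T(L-H\eta)$, and $J_\mu\ge L-H\eta$ for $\mu$ greedy for $L$.*

*(iii) The pair $(U_\Pi,L_\Pi)$ is a certificate, and every certificate $(U,L)$ on $\Pi$ satisfies $L\le L_\Pi\le J^*\le U_\Pi\le U$.*

*Proof.* The first claims of (i) and (ii) follow from $\eta+\gamma H\eta=H\eta$. The second claims follow by iterating $T$ and $T_\mu$, respectively. A cluster-wise constant $U$ satisfies $TU\le U$ exactly when the first map in (1) does not increase it. Iterating that map gives $U_\Pi\le U$. The argument for $L$ is symmetric. □

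Thus a certificate brackets $J^*$, and its precision also bounds the loss of the policy greedy for $L$. Refining an aggregation cannot increase its gap. The gap is zero if $J^*$ is constant on each cluster.

**Symbolic Models.** A symbolic MDP has $S=\{0,1\}^d$. A Boolean circuit decides membership in $I$. It also maps a state to the list of its actions, each with a reward and a list of successors with their probabilities. Rewards and probabilities are binary fractions. We write $|M|$ for the length of this description, including $d$ and the binary lengths of $\gamma$ and of the precision parameters.

An aggregation is described by a circuit $\phi:S\to\{1,\dots,m\}$. Its *size* is the number of gates plus $m$. The gates must be counted: level sets of $J^*$ always give few clusters, but may have no short description.

Checking a certificate is coNP-complete. Indeed, a violating state is a short witness of failure, and $U=L=0$ is a certificate exactly when every reward is zero.

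**Hierarchies.** A hierarchy is a binary tree of subsets of $S$. Its root is $S$, its leaves are singletons, and the children of each node partition that node. An aggregation is *admissible* if its clusters are nodes. For hierarchies we take $I=S$, and write $\mathrm{opt}(\varepsilon)$ for the least number of clusters in an admissible aggregation with gap at most $\varepsilon$.

## 3 New Adaptive Aggregation Schemes

### 3.1 Aggregation of Symbolic MDPs

The scheme collects candidate aggregations. Each may be wrong at many states, but at any one state almost all of them are right. Their upper bounds can be averaged, because $T$ is convex. Averaging does not preserve the inequality $L\le TL$, since different candidates rely on different actions. We therefore replace each lower bound by the simulated value of its greedy policy, and take the maximum of these values.

Given $\varepsilon\ge0$, $\delta\in(0,1]$ and $N$, set
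$$G=\lceil 24H^2/\delta\rceil,\qquad \eta=H/G,\qquad R=dG,\qquad h=\lceil H\ln G\rceil .$$
We write $\lceil\cdot\rceil_\eta$ and $\lfloor\cdot\rfloor_\eta$ for rounding to multiples of $\eta$.

A *candidate* $\kappa$ is an aggregation of size at most $N$ together with two cluster-wise constant functions $U_\kappa,L_\kappa$, taking values in $\{0,\eta,\dots,G\eta\}$. Candidates can be encoded with $b=\mathrm{poly}(N,d,\log G)$ bits. Let $\mu_\kappa$ be the policy greedy for $L_\kappa$.

A *seed* is a string of $h|M|$ random bits, which determines an $h$-step trajectory from any state under any policy. Put
$$k=G^2(d+b+4),\qquad k'=G^2(d+\lceil\log_2R\rceil+4),\qquad q=G(b+\lceil\log_2R\rceil+4).$$
Given $k$ seeds, let $\hat J_\kappa(s)\in[0,H]$ be the average discounted reward of the corresponding trajectories from $s$ under $\mu_\kappa$.

**Definition 2.** *A candidate $\kappa$ passes at state $s$ if*
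$$(TU_\kappa)(s)\le U_\kappa(s)+\eta,\qquad\text{and}\qquad U_\kappa(s)-\hat J_\kappa(s)\le\varepsilon+5H\eta\ \text{ in case } s\in I. \tag{7}$$
*Otherwise it fails at $s$.*

Once the seeds are fixed, this test is deterministic and takes time polynomial in $|M|$, $N$ and $G$.

---

**Algorithm 1.** Adaptive aggregation of a symbolic MDP

**Require:** symbolic MDP, precision $\varepsilon$, slack $\delta$, size bound $N$
**Ensure:** any returned certificate has precision at most $\varepsilon+\delta$ on $I$

1. Draw $k$ seeds, which define the functions $\hat J_\kappa$.
2. **for** $r=1,\dots,R$ **do**
3. &emsp; Let $v_r(s)$ be the number of $\kappa_1,\dots,\kappa_{r-1}$ that fail at $s$.
4. &emsp; Draw $q$ independent states, with probabilities proportional to $2^{v_r(s)}$.
5. &emsp; Find a candidate $\kappa_r$ that passes at all of them; abort if none exists.
6. Draw $k'$ fresh seeds, and let $\tilde J_r$ be the resulting simulated value of $\mu_{\kappa_r}$.
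7. $\bar U\leftarrow \frac1R\sum_rU_{\kappa_r}$; $\quad\bar L\leftarrow\max_r\tilde J_r$.
8. $U\leftarrow\lceil\bar U\rceil_\eta+5H\eta$; $\quad L\leftarrow\lfloor\bar L\rfloor_\eta-5H\eta$.
9. Let $\Pi$ be the partition into level sets of the pair $(U,L)$.
10. Return $(\Pi,U,L)$ if it is a certificate with precision at most $\varepsilon+\delta$; otherwise abort.

---

All functions on $S$ are represented by circuits. Lines 5 and 10 use the NP oracle directly. Line 4 uses the following result.

**Fact 1 (Uniform Generation [4]).** *For every NP relation there is a randomised polynomial-time algorithm with an NP oracle with the following property. On an input that has a witness, it reports failure with probability at most a fixed constant below one, and otherwise returns a uniformly distributed witness.*

We apply it to the pairs $(s,z)\in S\times\{0,1\}^{r-1}$ such that $z_j=0$ whenever $\kappa_j$ passes at $s$. State $s$ occurs in exactly $2^{v_r(s)}$ pairs. After $O(\log(qR))$ attempts per draw, the probability that any draw remains unsuccessful is below $1/20$.

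### 3.2 Quantification of Precision and Overhead

**Theorem 1 (Finding a Certified Aggregation).** *Suppose that a symbolic MDP has an aggregation of size at most $N$ with gap at most $\varepsilon$ on $I$. With probability at least $2/3$, Algorithm 1 returns a certificate with precision at most $\varepsilon+\delta$ on $I$. The returned aggregation has $O(H^4/\delta^2)$ clusters and size at most*
$$N\cdot\mathrm{poly}(|M|,H,1/\delta).$$
*The algorithm makes $d\lceil24H^2/\delta\rceil$ rounds and, with an NP oracle, runs in time $\mathrm{poly}(N,|M|,H,1/\delta)$. It never returns an invalid certificate.*

*Proof.* The last claim follows from line 10. We prove the others in five steps.

*Step 1: the simulations are accurate.* Truncation after $h$ steps changes a value by at most $\gamma^hH\le H/G=\eta$. By Hoeffding's inequality, an average over $k$ seeds deviates from its mean by more than $\eta$ with probability at most $2e^{-2k/G^2}$. A union bound over $2^d$ states and $2^b$ candidates shows that, except with probability $1/20$,
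$$|\hat J_\kappa-J_{\mu_\kappa}|\le2\eta\quad\text{for every candidate }\kappa. \tag{2}$$
The seeds of line 6 are independent of $\kappa_1,\dots,\kappa_R$. The same argument therefore gives, except with probability $1/20$,
$$|\tilde J_r-J_{\mu_{\kappa_r}}|\le2\eta\quad\text{for every }r. \tag{3}$$

*Step 2: some candidate passes everywhere.* Let $\Pi^*$ be the assumed aggregation. Define a candidate $\kappa$ on it by $U_\kappa=\lceil U_{\Pi^*}\rceil_\eta$ and $L_\kappa=\lfloor L_{\Pi^*}\rfloor_\eta$. Then
$$TU_\kappa\le TU_{\Pi^*}+\eta\le U_\kappa+\eta,\qquad TL_\kappa\ge TL_{\Pi^*}-\eta\ge L_\kappa-\eta .$$
Lemma 1(ii) gives $J_{\mu_\kappa}\ge L_\kappa-H\eta\ge L_{\Pi^*}-2H\eta$. Together with (2), this gives on $I$
$$U_\kappa-\hat J_\kappa\le (U_{\Pi^*}+\eta)-(L_{\Pi^*}-2H\eta-2\eta)\le\varepsilon+5H\eta .$$
Hence line 5 does not abort.

*Step 3: at every state, almost all chosen candidates pass.* Condition on the first $k$ seeds and on the rounds before round $r$. Call a candidate bad if the states where it fails have probability greater than $1/G$ under the distribution of line 4.

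A fixed bad candidate passes at all $q$ sampled states with probability at most $e^{-q/G}$. Since $R\,2^be^{-q/G}<1/20$, no bad candidate is chosen in any round, except with probability $1/20$.

The total weight $\sum_s2^{v_r(s)}$ starts at $2^d$, and then grows by a factor of at most $1+1/G$ per round. Hence, for every $s$,
$$2^{v_{R+1}(s)}\le2^d(1+1/G)^{dG}\le2^{3d}.$$
So at every state at most $3d$ of the $R$ chosen candidates fail, which is a fraction $3/G$.

*Step 4: the combination is a certificate.* For any candidate, both $TU_\kappa-U_\kappa$ and $U_\kappa-\hat J_\kappa$ are at most $H$. The failing candidates therefore contribute at most $3H/G=3\eta$ to the average of either quantity. By convexity of $T$,
$$T\bar U\le\frac1R\sum_rTU_{\kappa_r}\le\bar U+4\eta. \tag{4}$$
Likewise, on $I$,
$$\bar U-\frac1R\sum_r\hat J_{\kappa_r}\le\varepsilon+5H\eta+3\eta. \tag{5}$$

Let $F=\max_rJ_{\mu_{\kappa_r}}$. Every policy satisfies $J_\mu=T_\mu J_\mu\le TJ_\mu$, so monotonicity gives $F\le TF$. By (3) we have $|\bar L-F|\le2\eta$, and therefore
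$$T\bar L\ge TF-2\eta\ge F-2\eta\ge\bar L-4\eta. \tag{6}$$
Rounding $\bar U$ up and $\bar L$ down increases the defects in (4) and (6) to at most $5\eta$. By Lemma 1, the shifts in line 8 then give $TU\le U$ and $L\le TL$.

By (2) and (3), $\frac1R\sum_r\hat J_{\kappa_r}\le F+2\eta\le\bar L+4\eta$. Substituting into (5), we obtain on $I$
$$U-L\le\bar U-\bar L+2\eta+10H\eta\le\varepsilon+15H\eta+9\eta\le\varepsilon+24H\eta\le\varepsilon+\delta .$$
Including the draws of line 4, the failure probabilities sum to at most $4/20$.

*Step 5: size and time.* Each of $U$ and $L$ takes at most $G+1$ values, so $\Pi$ has at most $(G+1)^2$ clusters. Evaluating $U$ and $L$ at a state takes $O(Rk'h|M|)$ evaluations of chosen candidates. The remaining work consists of evaluations of the model and arithmetic on numbers of length $\mathrm{poly}(|M|,G)$.

One candidate, including its value tables, needs $N\cdot\mathrm{poly}(|M|,G)$ gates. None of $R,k',h$ depends on $N$, which gives the size bound. Each line of the algorithm takes polynomial time with the oracle. □

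*Remark 1.* Line 5 may search any class of aggregations with short descriptions and polynomial-time evaluation, such as decision trees or decision diagrams, provided that the class contains the benchmark. The number of rounds does not depend on the class. The output is built from members of the class, but need not belong to it. □

*Remark 2.* Lines 5 and 10 are the synthesis and verification queries of a counterexample-guided loop. The polynomial bound comes from two changes to that loop: counterexamples are sampled with weights, and rejected candidates are combined instead of discarded. □

### 3.3 Policy Evaluation over a Hierarchy

We now use aggregation as in [1], to evaluate a fixed policy. The model is then a Markov chain $P$ with rewards $g$ and value $J$, and $Tf=g+\gamma Pf$.

For a cluster $C\in\Pi$, let $s_C^+$ and $s_C^-$ attain the maximum and minimum in (1). Define the stochastic matrices $Q^\pm(C,C')=P(s_C^\pm,C')$. For a cluster $C_0$ that attains the gap, let $e_{C_0}$ be its indicator row vector and set
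$$x^\pm=e_{C_0}(I-\gamma Q^\pm)^{-1},\qquad x=x^++x^- .$$
Here $I$ denotes the identity matrix. The measure $x$ has total mass $2H$. It records where the optimistic and the pessimistic abstract runs from $C_0$ spend their time.

---

**Algorithm 2.** Adaptive aggregation for policy evaluation

**Require:** Markov chain with rewards, hierarchy, allowable error $\theta>0$
**Ensure:** the gap of $\Pi$ is at most $\theta$

1. $\Pi\leftarrow\{S\}$; every node has credit $0$.
2. **while** the gap of $\Pi$ exceeds $\theta$ **do**
3. &emsp; Compute $x$ from the abstract model.
4. &emsp; Add $\lambda x(C)$ to the credit of each non-singleton cluster $C$, where $\lambda>0$ is the least value that brings some credit to $1$.
5. &emsp; Replace each cluster with credit $1$ by its two children.

---

The next lemma shows that $x$ gives substantial mass to clusters that a good aggregation splits, although it does not identify them.

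**Lemma 2.** *Let $\Pi$ be admissible with gap $\Delta>0$, and let $\Pi^*$ be admissible with gap at most $\varepsilon$. Let $B$ consist of the clusters of $\Pi$ that properly contain a cluster of $\Pi^*$. Then $x(B)\ge1-\varepsilon/\Delta$.*

*Proof.* Write $(U,L)$ and $(U^*,L^*)$ for the solutions of (1) on $\Pi$ and $\Pi^*$. Define
$$f^+(C)=\max\Big\{0,\ U(C)-\min_{s\in C}U^*(s)\Big\},\qquad f^-(C)=\max\Big\{0,\ \max_{s\in C}L^*(s)-L(C)\Big\}.$$

If $C\in B$, then $f^+(C)\le U(C)-L(C)\le\Delta$, because $U^*\ge J\ge L$.

If $C\notin B$, then $C$ lies within one cluster of $\Pi^*$, so $U^*$ is constant on $C$. With $s=s_C^+$,
$$U(C)-U^*(s)\le(TU)(s)-(TU^*)(s)\le\gamma(Q^+f^+)(C).$$

Thus $f^+\le\Delta\mathbf 1_B+\gamma Q^+f^+$. The matrix $(I-\gamma Q^+)^{-1}$ is nonnegative, so $f^+(C_0)\le\Delta\,x^+(B)$. Symmetrically, $f^-(C_0)\le\Delta\,x^-(B)$. Finally, for any $s\in C_0$,
$$\Delta=(U-U^*)(s)+(U^*-L^*)(s)+(L^*-L)(s)\le\Delta\,x(B)+\varepsilon. \qquad\square$$

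Taking $\Pi^*$ to consist of singletons shows that $x$ charges some non-singleton cluster. Line 4 is therefore well defined, and every round splits a cluster.

**Theorem 2 (Competitive Policy Evaluation).** *For every $c>1$ simultaneously, the aggregation returned by Algorithm 2 satisfies*
$$|\Pi|\le\frac{2Hc}{c-1}\,\mathrm{opt}(\theta/c).$$
*The algorithm solves at most $|\Pi|$ abstract models, each with at most $|\Pi|$ clusters.*

*Proof.* Let $\Pi^*$ attain $\mathrm{opt}(\theta/c)$. Exactly $|\Pi^*|-1$ nodes of the hierarchy properly contain a cluster of $\Pi^*$. Let $\Lambda$ be the sum of the values $\lambda$ over all rounds.

The gap exceeds $\theta$ in each round, so by Lemma 2 these nodes receive total credit at least $(1-1/c)\Lambda$. No node receives more than $1$. Hence
$$\Lambda\le\frac c{c-1}(|\Pi^*|-1).$$
The total credit issued is at most $2H\Lambda$, and each split uses one unit. Thus $|\Pi|-1\le2H\Lambda$, which implies the size bound. The second claim holds because each round adds a cluster. □

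*Remark 3.* The function $(U_\Pi+L_\Pi)/2$ is within $\theta/2$ of $J$ at every state, so Algorithm 2 can serve as the evaluation step in [1]. The cost of constructing the abstract models depends on how the concrete model is represented, and is not bounded by Theorem 2. □

## 4 Limits of Adaptive Aggregation

### 4.1 Symbolic Models

In a turn-based game, some states belong to an opponent, and $T$ takes a minimum at those states. Definition 1 and Lemma 1(iii) apply unchanged. The inclusion $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$ would collapse the polynomial hierarchy, by the relativised form of the theorem that $\mathrm{NP}\subseteq\mathrm{BPP}$ implies $\mathrm{PH}\subseteq\mathrm{BPP}$ [24].

**Theorem 3 (Limits of Theorem 1).** *Unless $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$, no randomised algorithm with an NP oracle finds a certificate with precision $\varepsilon+\delta$, with probability at least $2/3$ and under the hypothesis of Theorem 1, in any of the following ways:*

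*(a) for deterministic MDPs, in time $\mathrm{poly}(N,|M|,\log H,1/\delta)$;*

*(b) for MDPs, in time $\mathrm{poly}(N,|M|,H,\log(1/\delta))$;*

*(c) for turn-based games, in time $\mathrm{poly}(N,|M|,H,1/\delta)$.*

*This holds even for $\varepsilon=0$, one initial state, and a benchmark with two clusters.*

*Proof.* Consider a formula $\exists x\in\{0,1\}^t\ \forall y\in\{0,1\}^t\ \psi(x,y)$. The states are pairs of partial assignments, together with absorbing states *win* and *lose*. Unused state codes behave as *lose*. The reward is $0$ at *lose* and $1$ elsewhere.

From the empty assignment $s_0$, the controller writes $x$ one bit at a time. The three cases differ in how $y$ is supplied.

- In (a), a counter runs through all $y$. It moves to *lose* at the first failure of $\psi$, and to *win* if there is none.
- In (b), fair coins write $y$, and the run moves to *win* or *lose* according to $\psi(x,y)$.
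- In (c), the opponent writes $y$, with the same ending as in (b).

Absorption takes at most $\ell$ steps, where $\ell=t+2^t$ in (a) and $\ell=2t+1$ otherwise. Set $H=2\ell$, so that $\gamma^\ell\ge1/2$. Set $\delta=2^{-t}$ in (b), and $\delta=1$ otherwise.

Suppose the formula is true, with witness $x^*$. Let one cluster contain *win* and all states whose $x$-part is a prefix of $x^*$, and let a second contain the rest. Take $U=H$ everywhere, $L=H$ on the first cluster and $L=0$ on the second. This is a certificate of polynomial size with precision zero at $s_0$. Since $J^*(s_0)=H$, every certificate with precision $\delta$ has $L(s_0)\ge H-\delta$.

Suppose the formula is false. Then *lose* is reached with probability at least $\delta$, whatever the controller does, provided that the opponent in (c) plays optimally. So $J^*(s_0)\le H-\delta H/2<H-\delta$, and every certificate has $L(s_0)<H-\delta$.

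We can therefore decide the formula as follows. Run the supposed algorithm for its polynomial time bound, check its output with the oracle, and accept if the output is a certificate with $L(s_0)\ge H-\delta$. □

### 4.2 Hierarchies

An *abstract scheme* knows the hierarchy, $\gamma$ and $\theta$. It starts from $\{S\}$ and splits clusters one at a time. For each current cluster $C$, it observes the multiset
$$\Big\{\big(g(s),\,(P(s,C'))_{C'\in\Pi}\big):s\in C\Big\}.$$
This information determines the averaged transition matrix and the transition and reward deviations used in [1]. It also suffices to run Algorithm 2.

The scheme has unlimited computing power, and must stop with gap at most $\theta$. Its *ratio at slack $c$* is the supremum, over all instances, of the expected number of clusters it builds divided by $\mathrm{opt}(\theta/c)$. Allowing it to merge clusters afterwards would not help, since merging cannot reduce the gap or the number of clusters already built.

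**Theorem 4 (Limits of Theorem 2).** *Fix $\gamma\in[1/2,1)$ and $c>1$.*

*(a) Every abstract scheme, even a randomised one, has ratio at least $\gamma H/(2(c-1))$.*

*(b) Every deterministic abstract scheme has ratio at least $\gamma H/2$, even against $\mathrm{opt}(0)$.*

*(c) Let $K$ be the largest integer below $\gamma H/(c-1)$, and suppose that $\gamma,c$ are rational and $K\ge3$. For every $\xi>0$, it is NP-hard to find, for an explicit chain and hierarchy, an admissible aggregation with gap at most $\theta$ and at most $(K-1-\xi)\,\mathrm{opt}(\theta/c)$ clusters.*

*In particular, the optimal deterministic ratio lies between $\frac{\gamma Hc}{4(c-1)}$ and $\frac{2Hc}{c-1}$.*

*Proof.* Each instance consists of an absorbing sink with reward zero and several ordered *blocks* of states. The hierarchy first separates the sink and the blocks. Inside a block, each split detaches the first remaining state. A *dead* state has reward zero and moves to the sink.

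For (a) and (c), let $K$ be the largest integer below $\gamma H/(c-1)$. If $K=0$, then (a) is trivial. Otherwise put
$$\varepsilon=\frac1{1-\gamma+\gamma/K},\qquad\theta=c\varepsilon .$$
Then $1+\gamma(1-1/K)\varepsilon=\varepsilon$, and the choice of $K$ gives $\theta<H$.

*(a)* There are $K$ blocks. Block $j$ contains $D$ dead states followed by a pair $u_j,w_j$. A *live* state has reward $1$ and moves uniformly to one of $u_1,\dots,u_K$. For a hidden index $i$, state $u_i$ is dead and $w_i$ is live. In every other block, $u_j$ is live and $w_j$ is dead.

Separate the sink and the blocks, and split block $i$ into singletons. Let $U=\varepsilon$ on clusters containing a live state and $U=0$ elsewhere, and let $L=0$. This is a certificate, so $\mathrm{opt}(\varepsilon)\le K+D+2$.

While $u_i$ and $w_i$ share a cluster, the cluster of every $u_j$ contains a live state. Then $y=\min_jU_\Pi(u_j)$ satisfies $y\ge1+\gamma y$, so $y\ge H$. Since $L_\Pi(u_i)\le J(u_i)=0$, the gap exceeds $\theta$. The scheme must therefore split this pair.

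Until it does, its observations reveal only that $i$ is not among the pairs already split. For uniformly random $i$, it splits at least $(K+1)/2$ pairs in expectation, at a cost of $D+1$ splits each. As $D\to\infty$, the ratio tends to at least $(K+1)/2\ge\gamma H/(2(c-1))$.

*(b)* We use rewards in $\{-1,0,1\}$. The map $g\mapsto(g+1)/2$ restores our normalisation and halves all gaps.

Let $n=\lfloor\gamma H\rfloor+1\ge2$ and $p=(n-1)/(\gamma H)\le1$, and let $Z$ be a large integer. There is a block of $Z+5$ states for each two-element set $e\subseteq\{1,\dots,n\}$. It contains four special states $(e,j,\sigma)$, for $j\in e$ and $\sigma=\pm1$, at hidden positions $t_e+1,\dots,t_e+4$. Its other states are dead.

Fix a hidden index $i$. State $(e,j,\sigma)$ has reward $\sigma$. It chooses uniformly one of the $n-1$ sets $e'$ containing $j$, and moves to $(e',j,\sigma)$. There is one exception: if $j\ne i$ and $e'=\{i,j\}$, then with probability $p$ it moves to $(e',i,-\sigma)$ instead.

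The value is $\sigma H$ at the states $(e,i,\sigma)$, and zero everywhere else. Indeed, the Bellman equations at the special states read
$$\sigma+\gamma\sigma H=\sigma H,\qquad\sigma+\gamma\,\frac p{n-1}(-\sigma H)=0 .$$

As long as each block $e$ has been split at most $t_e$ times, its special states share a cluster. The observations then depend on neither $i$ nor the positions $t_e$. The gap is at least $2H$, since some cluster contains both values $\pm H$.

Run the scheme on these observations for $Z$ splits, with $\theta<2H$. It cannot correctly stop during this run. Now define $t_e$ to be the number of splits it made inside block $e$. Each block belongs to two indices, so we can choose $i$ with $\sum_{e\ni i}t_e\le2Z/n$. This instance is consistent with the run.

Separate the sink and the blocks, and detach $t_e+4$ states from each block $e\ni i$. The value is constant on every resulting cluster, so
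$$\mathrm{opt}(0)\le1+n^2/2+4n+2Z/n .$$
As $Z\to\infty$, the ratio tends to at least $n/2\ge\gamma H/2$.

*(c)* For $K\ge3$ and every $\xi'>0$, minimum vertex cover in $K$-uniform hypergraphs is NP-hard to approximate within $K-1-\xi'$ [11]. Take such a hypergraph, with vertex set $V$ and minimum cover size $\tau\ge1$.

The block of a vertex $v$ contains $D$ dead states, a further dead state $u_v$, and then a live state for each edge $e\ni v$. That live state has reward $1$ and moves uniformly to one of the states $u_{v'}$ with $v'\in e$. Call $v$ *open* if $u_v$ has been detached. Opening a vertex takes $D+1$ splits.

Opening a minimum cover gives at most $1+|V|+(D+1)\tau$ clusters. The certificate used in (a) shows that the gap is at most $\varepsilon$.

Conversely, suppose an edge $e$ has no open vertex. Then $y=\min_{v\in e}U_\Pi(u_v)$ satisfies $y\ge1+\gamma y$, so the gap is at least $H>\theta$. Hence any aggregation with gap at most $\theta$ yields a cover of size at most $|\Pi|/(D+1)$. Taking $D$ to be a sufficiently large constant multiple of $|V|$ proves (c).

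The final statement follows from Theorem 2, parts (a) and (b), and $\max\{1,1/(c-1)\}\ge c/(2(c-1))$. □

*Remark 4.* The rule that splits every cluster whose error bound exceeds $\theta$ has no finite ratio. Take one block with $D$ dead states, a dead state $u$, and a state with reward $1$ that moves to $u$. Add $2^D$ states with reward zero that also move to $u$, arranged in a balanced subtree directly below the root.

Until $u$ is detached, every cluster in this subtree has error bound at least $\gamma H$. For $\theta<\gamma H$, the rule therefore creates at least $2^D$ clusters, whereas $\mathrm{opt}(0)\le D+4$. □

### 4.3 Discussion of the Results

The two schemes address different obstacles. For symbolic models, the obstacle is the number of possible certificates. Convexity and simulation remove it, and Theorem 3 identifies three ways in which it returns: very long runs, very rare events, and an opponent. Over a hierarchy, the obstacle is to attribute an error to one of the clusters that a run visits. This costs a factor of order $H$.

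The results have restrictions. The polynomial in Theorem 1 has high degree, and neither scheme has been implemented. Theorem 2 concerns a fixed policy and a given hierarchy. For large slack $c$, its matching lower bound is proved only for deterministic schemes.

## 5 Conclusions and Future Work

We have shown that the existence of a small certified aggregation can be turned into a guarantee for an adaptive scheme. For symbolic discounted MDPs, an NP oracle suffices to find one of nearly the same precision, with overhead polynomial in the descriptions, the horizon and the inverse slack. For policy evaluation over a hierarchy, with $\gamma\ge1/2$, the optimal ratio of deterministic abstract schemes at slack $c$ is $\Theta(Hc/(c-1))$.

It remains open whether randomisation lowers this ratio when the slack is large. It would also be useful to identify classes of aggregations for which line 5 of Algorithm 1 needs no oracle.
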